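# Zero-Crossing Detection of Fast-Varying False Data Injection in Linear Voltage Control Loops

Claude

*Autonomous unpublished manuscript*

***Abstract*—A voltage regulator can detect an attacker who rescales its voltage measurement by counting the zero crossings of its current tracking error. We ask what this count guarantees when the scale factor varies arbitrarily fast. We study linear single-loop regulators of any order with a first-order current loop. Suppose that every constant factor within $g$ of a nominal value gives decay rate $\gamma$, and that the attacker stays within $\kappa g$. For $\kappa\le 1/25$, we prove that a threshold of order $\gamma/\kappa$ crossings per second bounds the mean-square voltage deviation under every undetected attack with bounded offset, with constants independent of the plant. The order $\gamma/\kappa$ is optimal. If crossings of the voltage deviation are counted instead, no plant-independent threshold exists: for every $\kappa>0$, some loop diverges while crossing zero as rarely as one wishes. For a fixed loop and any compact interval of factors, a real-pole condition decides whether either count can ensure decay.**

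***Index Terms*—Intrusion detection, zero crossings, absolute stability, time-varying gain.**

## I. Introduction

A static synchronous compensator (STATCOM) regulates the grid voltage from measurements that reach it over a network. In the attack model of Law *et al.* [10], the voltage $v$ is replaced by $kv+b$. The defender counts the zero crossings of the current error $I-I_{ref}$, and raises an alarm if a window contains more than $\tau$ of them. Hao *et al.* [7] designed an adaptive Markov strategy (AMS) that learns which $\tau$ to use against the attacker's choice of $k$.

The payoffs of their game come from simulations in which $k$ is held fixed, and they note that learning needs an attacker who changes strategy slowly. However, an attacker who writes the packets can change $k$ in every packet, and a varying gain can destabilize a loop that is stable for all constant gains. This raises a question about the detector itself. *Can an attacker who varies $k$ freely drive the voltage away while keeping the crossing count low?*

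The classical stability tests do not answer it. The circle criterion [12] allows arbitrary variation, but needs a bound on the resonant peak of the loop. Brockett and Forys [2] and Freedman and Zames [5] obtain stability from the constant-gain margin alone, and theirs are the closest results to ours. They restrict the rate of change or the average logarithmic variation of $k$. Dwell-time theorems [8] and a recent certificate against gain manipulation [4] also restrict how the gain moves. Such hypotheses concern the attacker, and the defender cannot enforce them. Unimodal waveforms have been studied in relay oscillators [13], with a different aim.

We therefore replace the restriction on the variation of $k$ by the quantity that the detector observes. The contributions are as follows.

- For a fixed linear loop, either the current count or the voltage count can ensure decay exactly when no admissible constant gain produces a nonnegative real pole (Theorem 1).
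- If the attacker uses a fraction $\kappa\le1/25$ of the gain margin, each crossing of the current error multiplies the weighted energy bound by at most $1/(1-21\kappa)$. This holds whatever the order or resonances of the plant (Theorem 2). The resulting threshold has the optimal order (Proposition 1).
- The same statement for crossings of the voltage is false for every $\kappa>0$ (Theorem 3).

To our knowledge, Theorem 2 is the first plant-independent stability criterion that needs only a gain margin and a crossing count. Together with Theorem 3, it gives a mathematical reason to monitor the current error, as [7], [10] do.

Section II sets up the model, and Section III proves the guarantees. Section IV constructs the loops that limit them. Section V concludes.

## II. Problem Formulation

### A. Threat Model

We use a small-signal model without saturation, with currents measured from their operating values. The current loop has the standard first-order form $T_c\dot I=I_{ref}-I$ [14]. The STATCOM displaces the voltage by $y=XI$, where $X>0$ is the network reactance. Thus $v=v_0+y+v_L$, where $v_0$ is the set point and $v_L$ is caused by the loads. Any proper linear regulator may produce $I_{ref}$ from the reported voltage error.

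*1) Attack:* The reported error is $kv+b-v_0=ky+d$, where $d=(k-1)v_0+b+kv_L$. We treat $d$ as an arbitrary bounded input, so it may also contain noise. The loop is

$$\dot x=Ax-B\big(k(t)y+d(t)\big),\qquad y=Cx. \tag{1}$$

Here $(A,B,C)$ is a minimal realization of a real strictly proper transfer function $q/p$, with $p$ monic. For constant $k$, the poles are the roots of $p+kq$. The attack $k(t)$ is any bounded measurable function. A solution with $d=0$ is called a *free motion*.

*2) Defense:* The monitored signal is

$$I-I_{ref}=-(T_c/X)\,\dot y .$$

The detector therefore counts the crossings of $\dot y$. We call this the *current test*. The *voltage test* counts the crossings of $y$ itself.

*Definition 1:* A signal *crosses zero only at* the points of a discrete set $Z$ if, on each interval free of points of $Z$, it is almost everywhere nonnegative or almost everywhere nonpositive. A trajectory is *undetected* if the monitored signal has such a set with at most $\tau$ points in each window $[nW,(n+1)W)$.

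For an undetected trajectory, an interval of length $L$ contains at most $\tau(L/W+2)$ crossings.

### B. Gain Margin

*Definition 2:* The loop has *margin* $(k_0,g,\gamma)$, where $g,\gamma>0$, if all roots of $p+kq$ satisfy $\operatorname{Re}s<-\gamma$ whenever $|k-k_0|\le g$. An attack has *strength* $\kappa$ if $|k(t)-k_0|\le\kappa g$ for all $t$.

The margin describes the response to constant attacks only. Put $\Delta=(k-k_0)/g$ and $T=-gq/(p+k_0q)$. Starting from rest,

$$y=T(\Delta y+d/g),\qquad\text{and}\qquad p+kq=(p+k_0q)(1-\Delta T). \tag{2}$$

So the margin holds exactly when, on $\operatorname{Re}s\ge-\gamma$, the function $T$ has no poles and takes no real value of modulus at least 1.

## III. Protection by Counting Crossings

The letter $c$ denotes constants that may change from line to line. We use two elementary facts. First, free motions with $k$ in a bounded set satisfy

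$$|x(t)|\le c\int_{t-1}^t|y|. \tag{3}$$

Indeed, for $r\in[t-1,t]$, the quantity $Ce^{A(r-t)}x(t)$ differs from $y(r)$ by at most $c\int_{t-1}^t|y|$. By observability, its $L^1$ norm in $r$ is a norm of $x(t)$.

Second, few crossings of $\dot y$ give few humps of $y$. Call a function *unimodal* if it is first nondecreasing and then nonincreasing, where either part may be empty.

*Lemma 1:* Suppose that $N$ crossings of $\dot y$ split $[0,t]$ into $N+1$ closed intervals. One can choose a cut in each so that, on each of the at most $N+2$ resulting pieces, $y$ has one sign and $|y|$ is unimodal.

*Proof:* On each interval $y$ is monotone. Cut it at a minimizer of $|y|$. Between consecutive cuts, $|y|$ rises up to the intervening crossing and then falls, and $y$ keeps its sign. The first and last pieces are monotone and of one sign. ■

### A. A Fixed Loop

Real characteristic roots govern nonoscillatory solutions in oscillation theory [6] and for convex processes [1]. The next theorem is the version of that principle needed here. It allows attacks of any size and sign.

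*Theorem 1:* Fix a loop, an interval $[k_-,k_+]$ and $\gamma>0$. Suppose that $p+kq$ has no real root in $[-\gamma,\infty)$ for any $k\in[k_-,k_+]$. Then there is $M>1$ such that every free motion with $k(t)\in[k_-,k_+]$ satisfies

$$|x(t)|\le M^{N+2}e^{-\gamma t}|x(0)|,$$

where $N$ is the number of crossings of $y$, or of $\dot y$, in $(0,t)$.

Consequently, either test forces all undetected free motions to decay for sufficiently small $\tau/W$ if and only if no $k\in[k_-,k_+]$ gives a real root in $[0,\infty)$.

*Proof:* Let $a(t)$ be the supremum of $|x(t)|/|x(0)|$ over free motions whose output has one sign on $[0,t]$, with $\sup\emptyset=0$. This function is submultiplicative and at most $e^{ct}$. Hence, over the positive integers,

$$\sigma=\lim_m m^{-1}\log a(m)=\inf_m m^{-1}\log a(m).$$

If $\sigma<-\gamma$, then $a(t)\le Me^{-\gamma t}$, and the bound follows by splitting $[0,t]$ into pieces of one sign.

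Suppose instead that $\sigma\ge-\gamma$, and replace $A$ by $A-\sigma\,\mathrm{Id}$. Now $1\le a(m)=e^{o(m)}$, and $A-kBC$ is invertible for all $k\in[k_-,k_+]$. If $y\ge0$ on $[r,t]$, then

$$x(t)-x(r)=(A-\bar kBC)\int_r^t x,$$

where $\bar k\in[k_-,k_+]$ is the $y$-weighted mean of $k$. Therefore $\int_r^t y\le c(|x(r)|+|x(t)|)$.

Take a motion with $y\ge0$ on $[0,2m]$, and put $s_j=\sum_{|n-m|\le j}|x(n)|$. The last bound and (3) give $s_{j-1}\le c(s_j-s_{j-1})$ for $1\le j\le m$. With $\rho=c/(1+c)<1$, it follows that

$$|x(2m)|\le a(m)|x(m)|\le a(m)\,c\rho^{m-1}\big(|x(0)|+|x(2m)|\big).$$

For large $m$ this gives $a(2m)\le1/2$, a contradiction.

Finally, if there is no real root in $[0,\infty)$, compactness supplies a suitable $\gamma>0$, and $\tau/W<\gamma/\log M$ ensures decay. A real root $s\ge0$ gives a motion $e^{st}x_0$ that neither decays nor crosses zero. ■

### B. One Threshold for All Loops

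The constant $M$ above depends on the whole plant. For the current test, we now remove this dependence. The key is that a single hump cannot concentrate its spectrum on the resonances of a loop with a gain margin.

*Lemma 2:* Let $\Phi$ be bounded and analytic on $\operatorname{Re}s>0$, and continuous up to the imaginary axis. Suppose that $\operatorname{Re}\Phi\ge0$, and that $\Phi(\sigma)$ is real and at most 1 for $\sigma>0$. If $f\ge0$ is bounded, unimodal and compactly supported, then its Fourier transform satisfies

$$\frac1{2\pi}\int\operatorname{Re}\Phi(i\omega)\,|\hat f(\omega)|^2d\omega\le c_0\|f\|_2^2,\qquad c_0=\frac{\sqrt{12}\,\Gamma(1/4)^4}{16\pi^2}<3.791 .$$

*Proof:* By the Poisson formula, $\int\operatorname{Re}\Phi(i\omega)\,\psi(\omega)\,d\omega\le\int\psi$ when $\psi=1/(\sigma^2+\omega^2)$. The same then holds for every positive mixture of such functions.

Each level set $\{f>u\}$ is an interval, of length $\ell(u)$ say. Since $\sin^2z\le z^2/(1+z^2/3)$ for real $z$,

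$$|\hat f(\omega)|\le m(\omega):=\int_0^\infty\frac{\ell(u)\,du}{\sqrt{1+\omega^2\ell(u)^2/12}} .$$

The function $m^2$ is a mixture of the above kind, because

$$\frac1{\sqrt{(\alpha^2+\omega^2)(\beta^2+\omega^2)}}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\omega^2+\alpha^2\cos^2\theta+\beta^2\sin^2\theta}.$$

So the integral in the lemma is at most $\pi^{-1}\int_0^\infty m^2$.

Let $f^*$ be the decreasing rearrangement of $f$. For $\omega>0$, Fubini's theorem gives

$$m(\omega)=\int_0^\infty f^*(r)\Big(1+\frac{\omega^2r^2}{12}\Big)^{-3/2}dr=\int_0^\infty\frac{f^*(r/\omega)}{\omega}\Big(1+\frac{r^2}{12}\Big)^{-3/2}dr .$$

As in the proof of Hardy's inequality, Minkowski's inequality yields

$$\|m\|_{L^2(0,\infty)}\le\|f\|_2\int_0^\infty r^{-1/2}\Big(1+\frac{r^2}{12}\Big)^{-3/2}dr=\frac{12^{1/4}\,\Gamma(1/4)^2}{4\sqrt\pi}\|f\|_2 .\qquad■$$

*Theorem 2:* Let the loop have margin $(k_0,g,\gamma)$, and let the attack have strength $0<\kappa\le1/25$. Put $\mu=1/(1-21\kappa)$.

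(a) If $x(0)=0$ and $\dot y$ has $N$ crossings in $(0,t)$, then

$$\int_0^te^{2\gamma r}y^2dr\le\frac{22\,\mu^{N+\gamma t+2}}{(\kappa g)^2}\int_0^te^{2\gamma r}d^2dr .$$

(b) Suppose that the current test is used with

$$\frac\tau W<\gamma\Big(\frac2{\log\mu}-1\Big). \tag{4}$$

Then every undetected free motion decays exponentially. Moreover, every undetected trajectory with $x(0)=0$ and $|d|\le\bar d$ satisfies

$$2\gamma\int_0^te^{-2\gamma(t-r)}y(r)^2dr\le K\,(\bar d/g)^2\qquad\text{for all }t,$$

where $K$ depends only on $\kappa$, $\tau$ and $\gamma W$.

*Proof:* The proof has two parts. We first bound the energy of one hump by the energy accumulated up to its end, and then sum over the humps.

For the first part, let $x(0)=0$ and put

$$\tilde y=e^{\gamma t}y,\qquad \tilde d=e^{\gamma t}d/g,\qquad \tilde u=\Delta\tilde y+\tilde d,\qquad \tilde T(s)=T(s-\gamma).$$

Then $\tilde y=\tilde T\tilde u$. By the margin, $1-\tilde T^2$ avoids $(-\infty,0]$ on $\operatorname{Re}s\ge0$. Hence

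$$S=\frac{\tilde T}{1+\sqrt{1-\tilde T^2}}$$

is analytic there and real on the real axis, with $|S|<1$ and $\tilde T=2S/(1+S^2)$. It acts as a causal contraction on $L^2$.

The operator $(1+S^2)^{-1}$ may be very large, so we replace it by a damped version, in the manner of the analytic cut-offs of Hardy space theory [9]. Set $\rho=1/(1+2\kappa)$ and $R=1/(1+\rho S^2)$. The identity $(1+S^2)\tilde y=2S\tilde u$ becomes

$$\tilde y=Rw,\qquad w=2S\tilde u-(1-\rho)S^2\tilde y .$$

Write $\|\cdot\|_t$ for the norm of $L^2(0,t)$, and put $D(t)=\|\tilde d\|_t/\kappa$. Since $1+2\kappa-\rho\ge2\kappa$,

$$\|w\|_t\le(1+2\kappa-\rho)\big(\|\tilde y\|_t+D(t)\big). \tag{5}$$

The function $\Phi=(1-\rho S^2)/(1+\rho S^2)$ satisfies the hypotheses of Lemma 2, and

$$\operatorname{Re}\Phi=(1-\rho^2|S|^4)\,|R|^2\ge(1-\rho^2)|R|^2 .$$

Let $J$ be an interval with right endpoint $t$ and length at most $1/\gamma$, on which $y$ has one sign and $|y|$ is unimodal. Take $f=y1_J$. By causality, Parseval's identity and Lemma 2,

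$$\langle\tilde y,f\rangle\le\|w\|_t\|R^*f\|_2\le\sqrt{\frac{c_0}{1-\rho^2}}\;\|w\|_t\,\|f\|_2 . \tag{6}$$

On $J$, the weight $e^{\gamma r}$ lies in some interval $[m_0,em_0]$. Integrate the inequality $(e^{\gamma r}-m_0)(em_0-e^{\gamma r})y^2\ge0$ over $J$ and use the arithmetic–geometric mean inequality. This gives

$$\cosh(1/2)\,\langle\tilde y,f\rangle\ge\|\tilde y\|_{L^2(J)}\|f\|_2 .$$

Now $(1+2\kappa-\rho)^2/(1-\rho^2)=4\kappa(1+\kappa)$, and $4c_0\cosh^2(1/2)(1+\kappa)<20.06$. Combining this with (5) and (6),

$$\|\tilde y\|_{L^2(J)}^2\le20.06\,\kappa\big(\|\tilde y\|_t+D(t)\big)^2\le21\kappa\big(\|\tilde y\|_t^2+22D(t)^2\big). \tag{7}$$

The last step uses $(\alpha+\beta)^2\le\frac{23}{22}(\alpha^2+22\beta^2)$.

For the second part, cut $[0,t]$ as in Lemma 1, and also at the multiples of $1/\gamma$. This gives points $0=t_0<\dots<t_n=t$ with $n\le N+\gamma t+2$. Put $E_l=\|\tilde y\|_{t_l}^2$. By (7),

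$$E_l\le\mu E_{l-1}+22(\mu-1)D(t_l)^2,$$

and therefore

$$E_n\le22(\mu-1)\sum_{l=1}^n\mu^{n-l}D(t_l)^2 . \tag{8}$$

Bounding each $D(t_l)$ by $D(t)$ proves (a).

For (b), put $\nu=\tau/W+\gamma$, so that (4) reads $\nu\log\mu<2\gamma$. Counting the cuts in $(t_l,t)$ gives

$$n-l\le\nu(t-t_l)+2\tau+3 .$$

Also $D(t_l)^2\le\bar d^{\,2}e^{2\gamma t_l}/(2\gamma\kappa^2g^2)$. Substituting both bounds into (8) leaves a geometric series of ratio $\mu e^{-2\gamma/\nu}<1$. The stated inequality follows, with

$$K=\frac{22(\mu-1)\,e^{2\gamma(2\tau+3)/\nu}}{\kappa^2\,(1-\mu e^{-2\gamma/\nu})}.$$

Finally, consider an undetected free motion. By controllability, its initial state can be reached from rest in one time unit, with $k=k_0$ and an analytic input $d$. Prepending this interval adds finitely many crossings. Part (a) then gives $\int_0^te^{2\gamma r}y^2dr\le c\mu^{\nu t}$. Since $\nu\log\mu<2\gamma$, inequality (3) gives exponential decay. ■

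### C. Discussion on the Threshold

The right side of (4) is at least $\gamma/(300\kappa)$ throughout $\kappa\le1/25$. It is asymptotic to $\gamma/(10.5\kappa)$ as $\kappa\to0$. For example, take the half-second window of [7] and $\kappa=0.01$. Its thresholds $\tau=11$ and $\tau=32$ satisfy (4) when $\gamma\ge3.0\,\mathrm s^{-1}$ and $\gamma\ge8.6\,\mathrm s^{-1}$, respectively.

The guarantee holds trajectory by trajectory. So if every threshold available to AMS satisfies (4), an attacker of strength $\kappa$ either triggers an alarm or obeys the bound in Theorem 2, however it changes strategy. Large attacks, such as the sign reversal simulated in [7], lie outside Theorem 2.

## IV. Evaluation on Worst-Case Loops

We assess the two tests by exact constructions rather than by simulation.

### A. A Second-Order Loop

The classical pumping of a swing shows that the order of (4) cannot be improved.

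*Proposition 1:* For every $\gamma>0$ and $0<\kappa<1$, there are a second-order loop with margin $(1,1,\gamma)$, an attack of strength $\kappa$, and an unbounded free motion that the current test does not detect for any integer $\tau\ge\gamma W/\kappa$.

*Proof:* Put $h=\kappa/\gamma$. Since $\operatorname{artanh}\kappa>\kappa$, we can choose $\gamma'>\gamma$ with $\gamma'h<\operatorname{artanh}\kappa$. Let $q/p=\omega^2/(s+\gamma')^2$, where

$$\omega=\frac\pi{2h}\big((1-\kappa)^{-1/2}+(1+\kappa)^{-1/2}\big).$$

For $0\le k\le2$, the poles have real part $-\gamma'$. The signal $\xi=e^{\gamma't}y$ obeys $\ddot\xi+\omega^2k\xi=0$.

Use $k=1-\kappa$ while $|\xi|$ rises, and $k=1+\kappa$ while it falls. Each half-oscillation lasts $h$ and multiplies the amplitude of $\xi$ by $\sqrt{(1+\kappa)/(1-\kappa)}=e^{\operatorname{artanh}\kappa}$. Thus $y$ is unbounded.

Between zeros, $\dot\xi/\xi$ decreases strictly, so it equals $\gamma'$ exactly once. Hence the crossings of $\dot y$ are spaced exactly $h$ apart. ■

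In these loops $\sup_\omega|T(i\omega)|$ becomes arbitrarily large as $\kappa\to0$. The margin in Theorem 2 thus gives no bound on the peak that the circle criterion needs.

### B. High-Order Loops

The voltage is the signal under attack, so it might seem the better one to monitor. Theorem 1 shows that it suffices for each fixed loop. Uniformly over loops, it gives no guarantee.

*Theorem 3:* Let $k_0$ be real, let $g,\gamma,\lambda,h>0$, and let $0<\kappa<1$. There are a loop with margin $(k_0,g,\gamma)$, a real-analytic $h$-periodic attack of strength $\kappa$, and a free motion

$$y(t)=e^{\lambda t}Y(t),\qquad Y(t+h)=-Y(t),$$

that vanishes only at the multiples of $h$.

We build the waveforms first and then fit a plant to them. The starting point is a power singularity that is far larger than its Hilbert transform, as in the extremal examples for conjugate functions [11]. Below, $\hat f(m)$ denotes a Fourier coefficient of a $2\pi$-periodic function.

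*Lemma 3:* Let $0<\kappa<1$ and $0<\varepsilon\le1/2$, let $L$ be a positive odd integer, and put $H=8/(\kappa\varepsilon)$. For every sufficiently large multiple $P$ of 4, there are real trigonometric polynomials $Y,U$ with only odd frequencies such that $Y>0$ on $(0,\pi)$ and $|U|\le\kappa|Y|$ everywhere. For odd $m>0$, they satisfy:

1. $\hat Y(m)=iH\hat U(m)$ if $m=lP\pm1$ for some $l\ge1$;
2. $\hat Y(m)=\hat U(m)=0$ if $1<|m-lP|\le L$ for some $l\ge1$;
3. $|\hat Y(m)|\le(32\varepsilon/\kappa)|\hat U(m)|$ otherwise.

*Proof:* The construction has four steps. The two analytic functions used lie in $H^1$ of the disc, so their boundary Fourier coefficients are their Taylor coefficients [3].

*Step 1: A singular pair.* Let $\varphi(z)=z(1-z^2)^{-1+\varepsilon}$. For $0<t<\pi$,

$$\varphi(e^{it})=i\,(2\sin t)^{-1+\varepsilon}e^{i\varepsilon(t-\pi/2)} .$$

Put $Y_1=\operatorname{Im}\varphi(e^{it})$ and $V=\frac{\kappa}{8\varepsilon}\operatorname{Re}\varphi(e^{it})$. The function $Y_1$ is odd, $V$ is even, and both have only odd frequencies. Since $\tan(\pi\varepsilon/2)\le2\varepsilon$,

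$$Y_1>\tfrac13,\qquad|V|\le\tfrac\kappa4Y_1\qquad\text{on }(0,\pi).$$

Moreover, $|\hat Y_1(m)|=(8\varepsilon/\kappa)|\hat V(m)|$ and $\hat V(1)=\kappa/(16\varepsilon)$.

*Step 2: A comb.* Let $\psi(z)=(1-z)^{-1+\varepsilon/2}$. Its argument has modulus at most $(1-\varepsilon/2)\pi/2$, so $\operatorname{Re}\psi\ge(\varepsilon/2)|\psi|$. Put

$$Y_2=\sin t\;\operatorname{Re}\psi(e^{iPt}),\qquad U_2=H^{-1}\sin t\;\operatorname{Im}\psi(e^{iPt}).$$

Then $Y_2$ is odd and nonnegative on $(0,\pi)$, and $|U_2|\le\frac\kappa4|Y_2|$. The positive frequencies of $U_2$ are $lP\pm1$ with $l\ge1$, and $\hat Y_2=iH\hat U_2$ there. The only other positive frequency of $Y_2$ is 1, with $|\hat Y_2(1)|=1/2$.

The singularity of $V$ at 0 would not survive smoothing, because the smoothed $Y$ must vanish there. We move it under a tooth of the comb. Split $V=V'+V''$, where $V''=V\,1_{\{|\sin t|<\eta\}}$, and put

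$$U_1(t)=V'(t)+V''(t-\pi/2).$$

Since $4\mid P$, the function $Y_2$ has a singularity of order $|t-\pi/2|^{-1+\varepsilon/2}$, which is stronger than that of $V$. Given $P$, we can therefore choose $\eta<1/2$ so small that

$$|U_1|\le\tfrac\kappa4\big(|Y_1|+|Y_2|\big).$$

The coefficients of $V'$ and $V''$ are real, and the shift multiplies the latter by $\pm i$. Hence $|\hat U_1(m)|\ge|\hat V(m)|/\sqrt2$.

*Step 3: Clearing the bands around the comb frequencies.* Let

$$\beta(t)=\sum_{|n|\le L,\ n\text{ odd}}e^{int}-(L+1)\cos((L+2)t).$$

This function is even and vanishes at every multiple of $\pi/2$. With $r_n=2\pi n/P$, define

$$\Pi f(t)=\frac1P\sum_{n=0}^{P-1}\beta(r_n)f(t-r_n)-\frac1{2\pi}\int_0^{2\pi}\beta(r)f(t-r)\,dr .$$

The Fourier multiplier of $\Pi$ is $\sum_{l\ne0}\hat\beta(m-lP)$. For $P>2L+6$, it equals 1 at odd $m$ within $L$ of a nonzero multiple of $P$, and it vanishes at $m=\pm1$. We claim that

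$$|\Pi Y_1|+|\Pi U_1|\le cP^{-\varepsilon}(1+|Y_2|) \tag{9}$$

almost everywhere, with $c$ independent of $P$ and $\eta$.

It suffices to treat $f=Y_1$, $V'$ and $V''$. For $V''$, the shift by $\pi/2$ preserves the grid and replaces $\beta$ by $\beta(\cdot-\pi/2)$, which also vanishes at 0 and $\pi$. Each such $f$ is bounded by $c|\sin r|^{-1+\varepsilon}$. On the points at distance at least $1/P$ from $\pi\mathbb Z$, its variation over a period is at most $cP^{1-\varepsilon}$.

View $\Pi f(t)$ as the error of a Riemann sum whose cells are centered at the grid points. Set aside the cells containing $t$ and $t+\pi$, together with their neighbors. The remaining cells contribute at most $cP^{-1}P^{1-\varepsilon}=cP^{-\varepsilon}$. The integrals over the six excluded cells, and the samples in the four neighboring cells, are also at most $cP^{-\varepsilon}$.

Two samples of equal modulus remain. Let $r_n$ be the grid point nearest to $t$. Since 0 and $\pi$ are grid points, $|\beta(r_n)|\le c|\sin t|$. Each remaining sample is thus at most

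$$cP^{-\varepsilon}|\sin t|\,|P(t-r_n)|^{-1+\varepsilon}\le cP^{-\varepsilon}|Y_2(t)| .$$

This proves (9).

Take $P$ so large that $cP^{-\varepsilon}\le\kappa/100$ in (9), and put

$$Y^0=Y_1-\Pi Y_1+Y_2,\qquad U^0=U_1-\Pi U_1+U_2 .$$

The function $Y^0$ is odd. Almost everywhere on $(0,\pi)$,

$$Y^0\ge0.97(Y_1+Y_2)\ge0.32,\qquad|U^0|\le0.55\,\kappa Y^0 .$$

As $t\downarrow0$, we have $Y^0\to\infty$. Near 0, $U_1$ vanishes and $Y_2$ tends to 0, so $|U^0|\le\kappa/50$ there.

By Steps 1 and 2, this pair satisfies 1) and 2), and satisfies 3) for $m\ge3$. At $m=1$ it has $|\hat Y^0(1)|\le1$ and $|\hat U^0(1)|\ge\kappa/(16\sqrt2\,\varepsilon)$.

*Step 4: Smoothing.* Let $\chi$ be a smooth even probability density on $[-1,1]$ that is nonincreasing in $|t|$. Put $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$ and

$$Y^1=\chi_\delta*Y^0,\qquad U^1=\chi_\delta*U^0-u_0\cos t,\qquad u_0=(\chi_\delta*U^0)(0).$$

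For small $\delta$ we have $|u_0|\le\kappa/50$. So on $[\delta,\pi-\delta]$, we have $Y^1\ge0.32$ and $|U^1|\le\frac23\kappa Y^1$.

For $|t|\le\delta$ we have $|U^1(t)|\le c|t|/\delta$, with $c$ independent of $\delta$. For $0\le t\le\delta$,

$$Y^1(t)=\int_0^{2\delta}Y^0(r)\big[\chi_\delta(t-r)-\chi_\delta(t+r)\big]dr\ge\frac t\delta\operatorname*{ess\,inf}_{(0,2\delta)}Y^0 .$$

The infimum tends to infinity as $\delta\to0$. Recall that $Y^1$ is odd and that both functions change sign under a shift by $\pi$. For small $\delta$, it follows that $|U^1|\le\frac23\kappa|Y^1|$ everywhere and that $Y^1\ge c'\sin t$ on $[0,\pi]$ for some $c'>0$.

Finally, truncate both Fourier series at the same high degree, and subtract from the second the multiple of $\cos t$ that makes it vanish at 0. Call the results $Y$ and $U$. The errors vanish at 0 and $\pi$ and tend to zero in $C^1$, so they are $o(1)|\sin t|$. Hence $Y>0$ on $(0,\pi)$ and $|U|\le\kappa|Y|$.

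For $m\ge3$, this step multiplies both coefficients by the same factor, which preserves 1)–3). For $m=1$, it leaves $|\hat Y(1)|\le1$ and

$$|\hat U(1)|\ge\frac{\kappa}{16\sqrt2\,\varepsilon}-\frac\kappa{100}-o(1)\ge\frac\kappa{32\varepsilon}.\qquad■$$

The plant must be large at the comb frequencies. The next lemma achieves this through its imaginary part alone, which does not affect the margin.

*Lemma 4:* For every $\Lambda>0$ there is $\zeta\in(0,1)$ with the following property. For every $H>0$ there is an odd $L$ such that the following holds for all even $P>2L$. Let values $F_m$ be given at finitely many odd $m>0$, each of one of two types:

- $m=lP\pm1$ with $l\ge1$, and $F_m=iH$;
- $|m-lP|>L$ for all $l\ge1$, and $|F_m|\le\zeta$.

Then some real strictly proper rational function $F$ satisfies $F(im)=F_m$, has no poles in $\operatorname{Re}s\ge-\Lambda$, and has $|\operatorname{Re}F|<1$ there.

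*Proof:* All implied constants depend only on $\Lambda$. Put $\Omega=e^{H/\zeta}$, $w=s+\Lambda+1$ and

$$f(s)=2\log(w+\Omega)-\log w-\log(w+2\Omega).$$

On $\operatorname{Re}s\ge-\Lambda$ we have $|\operatorname{Im}f|\le\pi$. Also $f(\pm i)=\log\Omega+O(1)$. For $|\operatorname{Im}s|\ge2\Omega$,

$$|f(s)|=\Big|\log\Big(1-\frac{\Omega^2}{(w+\Omega)^2}\Big)\Big|\le\frac{2\Omega^2}{(\operatorname{Im}s)^2}.$$

Take an odd $L\ge2\Omega$. With $l_0$ so large that $l_0P$ exceeds every given $m$, put

$$F_0(s)=i\zeta\sum_{l=1}^{l_0}\big[f(s-ilP)-f(s+ilP)\big].$$

This function is real on the real axis. For any $s$, at most one term has $|\operatorname{Im}s\mp lP|\le L$, and the other terms contribute at most $2\zeta$ in total. Hence $|\operatorname{Re}F_0|\le(\pi+2)\zeta$, and the residuals $z_m=F_m-F_0(im)$ are $O(\zeta)$.

Put $z_{-m}=\bar z_m$ and

$$F_1(s)=\sum_m z_m\,\phi(s-im),\qquad\phi(s)=\Big(\frac{1-e^{-\pi s}}{\pi s}\Big)^2 .$$

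We have $\phi(0)=1$, and $\phi(2in)=0$ for nonzero integers $n$. On $\operatorname{Re}s\ge-\Lambda$, $\phi=O(1/(1+|s|^2))$. Thus $F_0+F_1$ takes the required values, vanishes at infinity, and has real part $O(\zeta)$. Choose $\zeta$ so that this real part has modulus at most $1/2$.

In the variable $z=(s+\Lambda-1)/(s+\Lambda+1)$, the function $F_0+F_1$ is analytic in the unit disc, continuous on its closure, and has real Taylor coefficients. Its Fejér means are real polynomials that converge to it uniformly. Add Lagrange polynomials to restore the values at the points $s=\pm im$ and the value 0 at $z=1$. These corrections are real and tend to zero, so a sufficiently late corrected mean is the required $F$. ■

*Proof of Theorem 3:* Rescale time so that $h=\pi$, and put $\Lambda=\gamma+\lambda$. Choose the parameters in the following order: $\zeta$ from Lemma 4, then $\varepsilon=\zeta\kappa/32$, then $H=8/(\kappa\varepsilon)$, then $L$ from Lemma 4, and finally $P$, $Y$ and $U$ from Lemma 3.

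Apply Lemma 4 to the values $F_m=\hat Y(m)/\hat U(m)$ at the odd $m>0$ with $\hat U(m)\ne0$. By Lemma 3, $\hat Y(m)=0$ whenever $\hat U(m)=0$. So $T(s)=F(s-\lambda)$ satisfies $T(\lambda+im)\hat U(m)=\hat Y(m)$ for all $m$.

Write $T=n_1/n_2$ in lowest terms, with $n_2$ monic. Define the plant by $q=-n_1/g$ and $p=n_2-k_0q$. Then $T$ is the function in (2). It has no poles and satisfies $|\operatorname{Re}T|<1$ on $\operatorname{Re}s\ge-\gamma$, so the loop has the required margin.

Let $k=k_0+gU/Y$. The ratio $U/Y$ is a bounded, $\pi$-periodic quotient of trigonometric polynomials. Hence $k$ extends to a real-analytic attack of strength $\kappa$. With $A_0=A-k_0BC$, the function

$$x(t)=-g\sum_m\big((\lambda+im)\mathrm{Id}-A_0\big)^{-1}B\,\hat U(m)\,e^{(\lambda+im)t}$$

satisfies $\dot x=A_0x-gBe^{\lambda t}U$ and $Cx=e^{\lambda t}Y$. It is therefore a free motion of (1) with the stated output. ■

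## V. Conclusion

In the linear model, the zero-crossing detector protects against attackers who vary their scale factor too quickly to be learned. For attacks that use at most $1/25$ of the gain margin, the current test has a threshold that works for every plant, and its order $\gamma/\kappa$ is optimal. The voltage test has no such threshold at any attack strength. The reason is visible in the counterexample: a signal can keep its sign while carrying a comb of spikes, and every spike forces crossings of the current error.

We have not determined whether a plant-independent threshold for the current test exists for all $\kappa<1$. The best constant as $\kappa\to0$ is also open, within a factor of $10.5$. Saturation, higher-order current loops and several interacting regulators remain to be studied.
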